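# Convergence to Generous Tit-for-Tat in Populations of Gradient Learners

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Selfish learners who face a social dilemma may or may not learn their way out of it. For gradient learners using reactive strategies in the iterated prisoner's dilemma, Wolfe & Plotkin gave two sufficient conditions on a population of minimal forgiveness. One guarantees convergence to always-defect (ALLD). The other guarantees convergence to tit-for-tat (TFT), but only if forgiveness is artificially held fixed. Convergence to generous tit-for-tat (GTFT), the outcome of their simulations, was left unproved. Here we prove convergence to GTFT under the unrestricted two-dimensional dynamics. For a broad class of large populations with rare errors and widely separated learning rates, the sign of one number decides between ALLD and GTFT. That number is the initial gradient of the most reciprocal agent. The distance to GTFT decays as $t^{-1/2}$. There is an open set of unforgiving populations that reach ALLD under uniform learning rates and GTFT under variable ones. We also weaken both of the original conditions. For the restricted dynamics, the new conditions are sharp in explicit parameter ranges.

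## I. Introduction

Repetition allows selfish players to reward cooperation and punish defection [1]. It does not ensure that they will learn to do so. Even among reactive strategies, which respond only to the co-player's last move, there is a continuum of equilibria [2,3]. Which one a population finds depends on how its members adapt.

The answer is best understood when few strategies are present. Nowak & Sigmund [2] analyzed the adaptive dynamics of a single resident strategy, which in the donation game moves on circles centered at TFT. Their simulations of mixed populations later showed that TFT can prepare the way for GTFT [4]. Fujimoto & Kaneko [5] studied two reactive learners and found cooperation, defection, or exploitation, depending on the payoffs and the starting point. McAvoy et al. [6] showed that random encounters in a population can improve the outcome of selfish learning.

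The closest work to ours is that of Wolfe & Plotkin [7], whose agents all perform gradient ascent against the whole population at once. In their simulations forgiveness first collapses. The population then goes to ALLD if learning rates are uniform, and toward GTFT if they vary. Their main theorem concerns the intermediate, unforgiving state, and it leaves two gaps. Many populations satisfy neither of its conditions. More importantly, its cooperative half confines the agents to a line that, as the authors show, the true dynamics must leave. They anticipate that the move to TFT on this line usually corresponds to a move to GTFT in the square, but they do not analyze that motion.

We address both gaps. We follow a population off the line, across the square, and all the way to GTFT, in the original discrete-time model. The proof separates time scales in the manner of Tikhonov [8]. It also builds on two observations from [7]: more reciprocal agents give more weight to reciprocal opponents, and the two components of the gradient can be compared on the unforgiving line.

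## II. Model

### A. Reactive strategies

We use the model of [7]. Cooperation costs $c>0$ and gives the co-player $b>c$. A strategy $(p,q)\in[\varepsilon,1-\varepsilon]^2$ cooperates with probability $p$ after the co-player's cooperation and $q$ after a defection. Write

$$\alpha=c/b,\quad L=1-2\varepsilon,\quad u=1-p,\quad r=p-q,\quad z=r-\alpha,$$

and assume $\varepsilon>0$ and $\alpha<L$. ALLD is $(\varepsilon,\varepsilon)$ and TFT is $(1-\varepsilon,\varepsilon)$. GTFT is $(1-\varepsilon,q^*)$, where $q^*=1-\alpha-\varepsilon$. We call $q=\varepsilon$ the *unforgiving line* and $u=\varepsilon$ the *reciprocal edge*.

### B. Gradient ascent in a population

Each of $N$ agents plays everyone, itself included. Up to the factor $b/N$, which we absorb into the learning rates, the payoff gradient at $(p,q)$ is

$$G_p=\sum_{j=1}^N\frac{z_j(q_j+qr_j)}{(1-rr_j)^2},\qquad G_q=\sum_{j=1}^N\frac{z_j(u_j+ur_j)}{(1-rr_j)^2}.\tag{1}$$

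At each step, every agent $i$ adds $\eta_i(G_p,G_q)$ to its strategy and clips both coordinates to $[\varepsilon,1-\varepsilon]$. The rates $\eta_i>0$ are constant in time. The *restricted dynamics* update only $p$ and hold $q=\varepsilon$. Unless we say otherwise, the dynamics are unrestricted.

### C. Separated learning rates

For a population on the unforgiving line, let $s_1\le\dots\le s_N$ be the initial values of $r=p-\varepsilon$. A statement holds for *sufficiently separated rates* if it holds whenever $\eta_N$ is small enough, $\eta_{N-1}$ is small enough given $\eta_N$, and so on down to $\eta_1$. Each threshold may depend on the initial population and on the rates already chosen.

## III. Results

### A. Fate of the unforgiving state

When all agents lie on the unforgiving line, the gradient at $r=x$ is $G_p=\varepsilon I(x)$, where

$$I(x)=\sum_j k(x,s_j),\qquad k(x,y)=\frac{(y-\alpha)(1+y)}{(1-xy)^2}.$$

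Theorem 1 of [7] gives convergence to ALLD when

$$U=\sum_{s_j<\alpha}k(0,s_j)+\sum_{s_j\ge\alpha}k(L,s_j)<0.$$

It gives convergence to TFT, under the restricted dynamics, when $I(0)>0$. This condition is written $P>Q$ there.

Our conditions use $I(s_N)$ and two further quantities:

$$A=\sum_j\max\{k(s_N,s_j),-\alpha\},\qquad B=\frac1N\sum_j\beta(s_j),\qquad \beta(s)=\frac{(s-\alpha)(1-s)}{(1-\alpha s)^2}.$$

The inequality $B<0$ says that a GTFT player facing the initial population would prefer to be less forgiving.

**Theorem 1.** *Let the population start on the unforgiving line and follow the unrestricted dynamics.*

*(a) If $A<0$, it reaches ALLD in finitely many steps, for all learning rates.*

*(b) If $I(s_N)<0$, it reaches ALLD in finitely many steps, for sufficiently separated rates.*

*(c) For each $\gamma>0$ there is $N_0(\alpha,\gamma)$, and for each $N\ge N_0$ there is $\varepsilon_0(\alpha,\gamma,N)>0$, with the following property. If $\varepsilon<\varepsilon_0$, $B\le-\gamma$, and $I(s_N)>0$, then for sufficiently separated rates every agent converges to GTFT. Its distance from GTFT at step $t$ is of exact order $t^{-1/2}$. This conclusion survives small changes in the rates, and small displacements of the initial strategies within the square.*

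Sections S2 and S5 contain the proof. The mechanism behind (c) is recruitment. The fastest agent reaches the reciprocal edge and becomes slightly forgiving there, with $q$ at least of order $\sqrt\varepsilon$. Its pull on the next agent then outweighs the pull of all the defectors, which is of order $\varepsilon$. The agents join it one at a time, forming a cluster that those still waiting keep less forgiving than GTFT. As the last agent approaches, the cluster relaxes to GTFT.

Part (a) contains the earlier ALLD condition, because $A\le U$ term by term. The condition $I(s_N)>0$ is weaker than $I(0)>0$, by (S3) below. When $b\ge3c$ we have $A=I(s_N)$, by (S4). In the setting of (c), and apart from ties, such a population is therefore either destined for ALLD under all rates or carried to GTFT by some.

The condition $B<0$ covers many natural populations. If $b\ge2c$, the weight $(1-s)/(1-\alpha s)^2$ is decreasing. Hence $B<0$ for every distribution with mean at most $\alpha$, except the point mass at $\alpha$. At $b=2c$ this includes the uniform distribution and the Beta distribution used to illustrate the TFT condition in [7]. At that ratio $\beta\le1/6$, so $B<0$ also holds whenever more than a quarter of the agents play ALLD.

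As an example, take $b=2c$, large $N$ and small $\varepsilon$. Put some agents at $s=0.9$ and the rest at ALLD.

| Outcome | Fraction at $s=0.9$, from [7] | From Theorem 1 |
|---|---|---|
| ALLD for all rates | below about 0.65% | below about 2.3% |
| Cooperation | above about 40% (TFT, restricted, all rates) | about 2.3% to 79% (GTFT, unrestricted, separated rates) |

### B. Uniform and variable learning rates

Theorem 1 yields a proof that variation in learning rates can by itself reverse the outcome.

**Corollary 1.** *For every $b>c$, all large $N$, and all sufficiently small $\varepsilon$, there is a nonempty relatively open set of populations on the unforgiving line with the following property. Each reaches ALLD under every uniform rate $\eta\le1$, and converges to GTFT under sufficiently separated rates.*

The proof is in Sec. S2. Under uniform rates, the leading reciprocator loses its support before it can move. Under separated rates, that support stays in place until the leader has reached the edge.

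### C. Sharp criteria for the restricted dynamics

The original TFT condition can also be weakened in its own setting. Call $m\in\{0,\dots,N-1\}$ *admissible* if $(N-m)k(0,L)>m\alpha$. Define

$$T_m=m\min_{0\le y\le L}k(s_{m+1},y)+\sum_{j>m}k(s_{m+1},s_j),\qquad T=\max_{m\text{ admissible}}T_m.$$

**Theorem 2.** *Consider the restricted dynamics.*

*(a) If $T>0$, the population reaches TFT in finitely many steps, for all rates. If $T<0$ and $b\ge3c$, some rates prevent convergence to TFT.*

*(b) If $A<0$, the population reaches ALLD for all rates. If $A>0$ and $k(L,L)+(N-1)\min_yk(L,y)>0$, some rates prevent convergence to ALLD.*

The proof is in Sec. S3. Since $I(0)>0$ implies $T_0>0$, Theorems 1(a) and 2(a) together contain Theorem 1 of [7]. The extra hypothesis in (b) says that a single TFT agent can sustain itself. At the parameters of [7], $b=2c$ and $\varepsilon=10^{-3}$, it holds for all $N\le10^5$.

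### D. The approach to GTFT

GTFT is not locally stable, and it lies on a continuum of fixed points, since every population with all $r_j=\alpha$ is stationary. Nevertheless, one slow learner is enough to make it attract an open set. This result requires neither large $N$ nor small $\varepsilon$.

**Theorem 3.** *Let $N\ge2$, and fix rates with $\sum_{i\ge2}\eta_i\le(1-\alpha)(1-\alpha^2)/\varepsilon$. For all sufficiently small $\eta_1$, a nonempty open set of populations converges to GTFT, with distance of exact order $t^{-1/2}$.*

The proof is in Sec. S4. The slow agent stays just off the reciprocal edge and mildly exploits the others. This keeps the others strict enough that none of them gains by leaving the edge.

For the slow agent, the proof gives $(u-\varepsilon)/(q-q^*)\approx\sigma\nu/(1-\sigma\nu)$, where $\sigma=\varepsilon/(1-\alpha)$ and $\nu=N/(N-1)$. At the parameters of [7] this is about $0.002$. Their longest simulation ends with a single agent off the edge, at $(0.998994,\,0.502090)$, where the ratio is also about $0.002$.

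## IV. Discussion

We have shown that selfish gradient learners can travel from an unforgiving state to GTFT with no restriction on their motion. Fast reciprocators start the transition, and slow defectors keep it under control. This complements the mechanism in [7], where slow learners preserve reciprocity during the earlier collapse of forgiveness.

Theorem 1(c) has limits. It is asymptotic and requires widely separated rates. It does not treat $B\ge0$ or the initial collapse, and so it does not establish the outcome of the particular simulation in [7].

Some restrictions of this kind are unavoidable. Corollary 1 shows that (c) cannot hold for all rates. A bound on $\varepsilon$ is needed as well. At $b=2c$ and $\varepsilon=10^{-3}$, one TFT agent among 2499 ALLD agents has $I(s_N)>0$ and $B<0$, yet (1) shows that this population is a fixed point. How much separation of rates suffices for GTFT remains open.

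## References

1. R. Axelrod and W. D. Hamilton, The evolution of cooperation, *Science* **211** (1981).
2. M. Nowak and K. Sigmund, The evolution of stochastic strategies in the prisoner's dilemma, *Acta Appl. Math.* **20** (1990).
3. F. Lesigang, C. Hilbe and N. E. Glynatsi, Characterisation of reactive Nash equilibria in repeated additive games, arXiv:2606.27653 (2026).
4. M. A. Nowak and K. Sigmund, Tit for tat in heterogeneous populations, *Nature* **355** (1992).
5. Y. Fujimoto and K. Kaneko, Emergence of exploitation as symmetry breaking in iterated prisoner's dilemma, arXiv:1905.06602 (2019).
6. A. McAvoy, Y. Mori and J. B. Plotkin, Selfish optimization and collective learning in populations, *Physica D* **439** (2022).
7. J. P. Wolfe and J. B. Plotkin, Multi-agent learning of reactive strategies in iterated games, arXiv:2610.15054 (2026).
8. A. N. Tikhonov, Systems of differential equations containing small parameters in the derivatives, *Mat. Sb.* **31** (1952).
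9. M. H. DeGroot, Reaching a consensus, *J. Amer. Statist. Assoc.* **69** (1974).
10. P. Dupuis and A. Nagurney, Dynamical systems and variational inequalities, *Ann. Oper. Res.* **44** (1993).
11. P. Dupuis and H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics Stochastics Rep.* **35** (1991).

---

# Supplemental Material

## S1. Identities for the gradient

For an arbitrary population, put

$$J(x)=\sum_j\frac{z_j}{1-xr_j},\qquad F(x)=\sum_j\frac{z_j(u_j+\varepsilon r_j)}{(1-xr_j)^2}.$$

Note that $0<u_j+\varepsilon r_j\le1$. From (1) and $u+q=1-r$,

$$G_p+G_q=J(r),\qquad G_q=F(r)+(u-\varepsilon)J'(r).\tag{S1}$$

Substitute into (1) the relations

$$q_j+qr_j=(\varepsilon+\alpha q)+(q_j-\varepsilon)+qz_j,\qquad u_j+ur_j=(q^*+\alpha u)-(q_j-\varepsilon)-pz_j.$$

This gives

$$(q^*+\alpha u)G_p-(\varepsilon+\alpha q)G_q=\sum_j\frac{z_j^2(q+\varepsilon r)+z_j(q_j-\varepsilon)(1-\alpha r)}{(1-rr_j)^2}.\tag{S2}$$

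Here $q+\varepsilon r\ge q/2$. So a term on the right can be negative only if that opponent has $z_j<0$ and lies off the unforgiving line. This identity extends Step 0 of [7, Sec. S3] to the square.

Next,

$$\frac{\partial}{\partial x}\,\frac{(y-\alpha)(1-\alpha x)^2}{(1-xy)^2}=\frac{2(y-\alpha)^2(1-\alpha x)}{(1-xy)^3}.\tag{S3}$$

Thus $(1-\alpha x)^2I(x)$ and $(1-\alpha x)^2F(x)$ are nondecreasing term by term. Their derivatives are positive unless all $z_j=0$.

Finally, on $[0,L]^2$,

$$(1-xy)^3\,\partial_yk(x,y)=1-\alpha-2\alpha x+y\big(2+(1-\alpha)x\big).\tag{S4}$$

The right side increases with $y$, so $k(x,\cdot)$ attains its maximum on any interval at an endpoint. The right side is positive if $y\ge\min\{x,\alpha\}$ or if $\alpha\le1/3$. Also $k(x,0)=-\alpha$.

Below, $I^t$ denotes $I$ computed from the population at step $t$.

## S2. Proofs of Theorem 1(a,b) and Corollary 1: convergence to ALLD

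**Part (a).** We prove slightly more. Suppose that, for some $x\in[s_N,L]$,

$$A_x:=\sum_j\max\{k(x,s_j),-\alpha\}<0.$$

Assume inductively that all agents are on the line, with $r_j\le s_j$. By (S4), $I^t(x)\le A_x$. By (S3), $I^t(y)\le(1-\alpha)^2A_x$ for all $y\le x$. Every agent therefore has $G_p\le\varepsilon(1-\alpha)^2A_x$, and (S2) gives $G_q<0$. So the induction continues, and each $p_j$ falls by at least a fixed amount per step until it equals $\varepsilon$.

**Part (b).** First give rate zero to the agents with $s_j<\alpha$, and arbitrary positive rates to the others. The moving agents have $k(s_N,s_j)\ge0$, so the same induction gives $I^t(s_N)\le I(s_N)<0$. They reach ALLD by some step $t_0$, and all agents have $G_q<0$ throughout.

Now replace the zero rates by small positive ones. By continuity, the population at step $t_0$ is still on the line, with every $r_j<\alpha$. Part (a) applies from there.

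**Corollary 1.** Put $N-2$ agents at ALLD and one at $s=\alpha$. Put the last at the point $x>\alpha$ where $k(x,x)=(N-2)\alpha$. For large $N$ and small $\varepsilon$ we have $x<L$, $B<-\alpha/2$, and $A_x=I(x)=0$.

Take a uniform rate $\eta\le1$. The induction in (a) shows that no agent's $p$ increases, and (S2) keeps $G_q$ below a negative constant. For $y\le\alpha$, apply (S3) term by term and retain the increment of one ALLD term:

$$(1-\alpha y)^2I^t(y)\le-\alpha\big[(1-\alpha^2)^2-(1-\alpha x)^2\big]<0.$$

After $\lceil1/\eta\rceil$ steps, the agent that began at $\alpha$ has therefore fallen by an amount bounded below independently of $\eta$. At that step $A_x$ is below a negative constant.

One update has Lipschitz constant $1+O(\eta)$, so the composition of these steps is Lipschitz uniformly in $\eta$. Hence there is a neighborhood of this population on the line, independent of $\eta$, whose orbits stay on the line and reach $A_{x'}<0$. Here $x'$ is slightly larger than $x$ and exceeds every $r_j$. All these orbits reach ALLD.

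Raising $s_N$ slightly makes $I(s_N)>0$. So a nonempty open part of the neighborhood also satisfies Theorem 1(c) with $\gamma=\alpha/2$. ∎

## S3. Proof of Theorem 2: the restricted dynamics

**Sufficiency for TFT.** Let $T_m>0$ with $m$ admissible. While $r_j\ge s_j$ for all $j>m$, (S4) gives $I^t(s_{m+1})\ge T_m$. By (S3), these agents have gradients bounded below by a positive constant, so they reach $L$ and stay there. From then on

$$I^t(0)\ge(N-m)k(0,L)-m\alpha>0,$$

and by (S3) all the other agents follow.

**Necessity for TFT.** Let $\alpha\le1/3$, so that $k$ increases in its second argument, and let $T<0$. Suppose that $m$ is admissible, that agents $1,\dots,m$ are at ALLD, and that the agents $j>m+1$ are fixed at $s_j$. At $s_{m+1}$, agent $m+1$ has gradient $\varepsilon T_m<0$. From any nearby position it descends to ALLD in finitely many steps, by monotonicity and (S3). The first $m$ agents keep negative gradients meanwhile.

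Arrival at ALLD with a strictly negative gradient survives small changes in the rates, because one further step clips the agent exactly to ALLD. We may therefore switch on $\eta_1,\eta_2,\dots$ in turn, each small enough given its predecessors. If $m^*$ is the largest admissible value, this places $m^*+1$ agents at ALLD. Thereafter

$$I^t(0)\le(N-m^*-1)k(0,L)-(m^*+1)\alpha\le0,$$

so they never leave.

**ALLD.** Sufficiency was proved in Sec. S2. For necessity, the hypothesis gives an agent at $L$ a positive gradient against any population. It is therefore enough to bring one agent to $L$. If $I(s_N)>0$, a large $\eta_N$ does so in one step.

Suppose instead that $I(s_N)\le0<A$, which forces $s_N>\alpha$. The agents with $k(s_N,s_j)<-\alpha$ lie below $\alpha$, and they have negative gradients by (S3). Give them rates that send them to ALLD in one step. Give agent $N$ a small rate, and give the others rate zero.

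After one step, agent $N$ has gradient close to $\varepsilon A>0$. By (S3) and (S4), it climbs at a speed bounded below for as long as the agents at ALLD stay there. So either it reaches $L$, or $I^t(0)>0$ at some step. Both events persist when the zero rates are made slightly positive, and the second leads to TFT by part (a). ∎

## S4. Proof of Theorem 3: a trapping region at GTFT

**Step 1: coordinates.** Put $n=N-1$, $\nu=1+1/n$ and $\sigma=\varepsilon/(1-\alpha)$. The assumption $\alpha<L$ gives $\sigma\nu<1$. Let agents $2,\dots,N$ lie on the reciprocal edge. In this section $i$ ranges over these agents and $j$ over all agents. Define

$$\tau=\frac{r-\alpha}{1-\alpha r},\qquad \delta=-\tau_1,\qquad v=v_1=\frac{(1-\alpha\delta)(u_1-\varepsilon)}{\varepsilon(1+\alpha)},\qquad v_i=0,\qquad M_l=\sum_j\tau_j^l.$$

Substitution gives

$$J(r)=(1+\alpha\tau)\sum_j\frac{\tau_j}{1-\tau\tau_j},\qquad F(r)=\sigma(1+\alpha\tau)^2f(\tau),\qquad f(\tau)=\sum_j\frac{\tau_j(1+\tau_j+v_j)}{(1-\tau\tau_j)^2}.$$

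When $\tau$, $v$ and all $\tau_j$ are $O(\delta)$,

$$\frac{J(r)}{1+\alpha\tau}=M_1+\tau M_2+O(\delta^4),\qquad f(\tau)=M_1+M_2-\delta v+2\tau M_2+O(\delta^4).\tag{S5}$$

Let $\bar\tau$ be the mean of the $\tau_i$, and set

$$y_i=\frac{\tau_i-\bar\tau}{\delta},\qquad g_i=\frac{f(\tau_i)}{\delta^3},\qquad \omega_i=\frac{\eta_i}{\eta_2+\dots+\eta_N},\qquad Z=\sum_i\omega_ig_i.$$

With $|y|$ the Euclidean norm, define $H$ and $H^*$ by

$$v=\delta(\nu+|y|^2)+\delta^2(H+\nu/n),\qquad H^*=(1-\sigma)\nu^2+\frac{\sigma^2\nu^3}{1-\sigma\nu}.$$

Fix any $0<H_-<H^*<H_+$. Write $\eta=\eta_1$ and $\kappa=\eta^{2/3}$, so that $\kappa^2\ll\eta\ll\kappa$. Let $\mathcal R$ be the region

$$0<\delta<\delta_0,\qquad |M_1|<\delta,\qquad |y|<\kappa,\qquad |Z|<\omega_{\min}\kappa/4,\qquad H_-<H<H_+.$$

We show that, for small $\delta_0$ and $\eta$, every orbit starting in $\mathcal R$ with $\delta<\delta_0/2$ stays in $\mathcal R$ and converges to GTFT. All other parameters are fixed. The symbol $o(1)$ refers to $(\delta_0,\eta)\to0$, uniformly on $\mathcal R$.

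**Step 2: gradients in $\mathcal R$.** Since $\bar\tau=(\delta+M_1)/n$, we have $M_2=\delta^2(\nu+|y|^2)+O(\delta|M_1|)$. Thus

$$f(\tau)=M_1-\delta^3(H+\nu/n)+2\tau M_2+O(\delta|M_1|+\delta^4).\tag{S6}$$

Averaging over $\tau=\tau_i$ with weights $\omega_i$ gives $M_1=O(\delta^3)$. Hence $\tau_i=\delta(1/n+o(1))$.

Direct differentiation gives $f'(\tau)=2\nu\delta^2(1+o(1))$ for $\tau=O(\delta)$. With $\tilde y=\sum_i\omega_iy_i$, it follows that

$$g_i=Z+2\nu(y_i-\tilde y)+o(\kappa)=O(\kappa),\qquad f(-\delta)=-\delta^3(2\nu^2+o(1)).$$

Now (S6) gives $M_1=\delta^3(H-\nu/n+o(1))$, and (S5) gives

$$J(r_i)=\delta^3(H+o(1)),\qquad J(r_1)=\delta^3(H-\nu^2+o(1)).$$

By (S1), agents $i\ge2$ have $G_p=\delta^3(H+o(1))>0$, so they remain on the edge.

For agent 1, we have $u_1-\varepsilon=\varepsilon(1+\alpha)\nu\delta(1+o(1))$ and $J'(r_1)=\nu\delta^2(1+o(1))/(1-\alpha^2)$. So (S1) gives

$$G_q=-\delta^3(\sigma\nu^2+o(1)),\qquad G_p=\delta^3\big(H-(1-\sigma)\nu^2+o(1)\big).\tag{S7}$$

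Its distance from the boundary is of order $\delta$, so its update is not clipped.

**Step 3: invariance.** Write $\Delta$ for the change in one step. Put $\Lambda=\sigma\sum_i\eta_i/(1-\alpha^2)$, which is at most 1 by hypothesis. Then

$$\Delta\tau_i=-\Lambda\omega_i\delta^3g_i(1+o(1)),\qquad \Delta\delta=O(\eta\delta^3),\qquad \Delta v=O(\eta\delta^3).$$

In particular, the conditions $\delta>0$ and $|M_1|<\delta$ are preserved.

*The bound on $Z$.* As a function of the whole state, $f(\tau_i)$ has derivative $1+O(\delta)$ in each $\tau_j$ and $O(\delta)$ in $v$. Therefore $\Delta Z=-\Lambda Z+o(\kappa)$, which preserves the bound.

*The bound on $y$.* We have $\Delta y=O(\kappa\delta^2)$, so only the case $|y|\ge\kappa/2$ needs attention. Since $\sum_iy_i=0$,

$$\Delta|y|^2=-2\Lambda\delta^2\Big[Z\tilde y+2\nu\sum_i\omega_i(y_i-\tilde y)^2+o(\kappa^2)\Big].$$

For the same reason, the sum in the bracket is at least $\omega_{\min}|y|^2$. The bracket is thus at least $\omega_{\min}\kappa^2/4+o(\kappa^2)$, and $|y|$ decreases.

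*The bounds on $H$.* Put $\eta'=\eta/(1-\alpha^2)$. With the gradient (S7),

$$\Delta v=-\eta'G_p/\sigma+o(\eta\delta^3),\qquad \Delta\delta=-\eta'(G_p-G_q)+o(\eta\delta^3).$$

Also $\Delta(\delta|y|^2)=O(\kappa^2\delta^3)=o(\eta\delta^3)$. The definition of $H$ then gives $\delta^2\Delta H=\Delta v-\nu\Delta\delta+o(\eta\delta^3)$, that is,

$$\Delta H=-\eta'\delta\big[(1/\sigma-\nu)(H-H^*)+o(1)\big].$$

So $H$ takes small steps, directed inward near both $H_-$ and $H_+$.

**Step 4: convergence.** Let $E=u_1^2+q_1^2-\varepsilon^2-q^{*2}$. In $\mathcal R$,

$$u_1-\varepsilon=(1-\alpha^2)\sigma\nu\,\delta(1+o(1)),\qquad q_1-q^*=(1-\alpha^2)(1-\sigma\nu)\,\delta(1+o(1)).$$

Hence $E=(e_0+o(1))\delta$ for a constant $e_0>0$. Using (S7) and $q^*\sigma=\varepsilon(1-\sigma)$,

$$\Delta E=2\eta(q_1G_q-u_1G_p)+O(\eta^2\delta^6)=-2\varepsilon\eta\delta^3(H+o(1)).$$

Thus $E$ decreases, which keeps $\delta<\delta_0$ and completes the proof of invariance. Moreover $-\Delta E\asymp E^3$, where $\asymp$ means that the ratio lies between positive constants. So $E^{-2}$ grows linearly and $\delta\asymp t^{-1/2}$. Every agent's distance from GTFT is of order $\delta$.

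**Step 5: an open set.** The region is nonempty. To see this, take $\delta$ small, $y=0$ and $H=H^*$. By (S6), $Z$ changes sign as $M_1$ runs over $(-\delta,\delta)$, so it vanishes somewhere.

Since $G_p>0$ for all $i\ge2$, a nearby state in the square has these agents clipped onto the edge in one step. The inequalities defining $\mathcal R$ are strict, and our estimates are locally uniform in the rates. Convergence therefore persists under small changes of both the state and the rates. ∎

## S5. Proof of Theorem 1(c): from the unforgiving line to GTFT

Here $C$ denotes positive constants depending only on $\alpha$ and $\gamma$, while $C_N$ may also depend on $N$. We choose, in order, a large integer $K$, a large $N_0$, a large $W$ depending on $N$, and a small $\varepsilon_0$. The rates are chosen last.

**Step 0: consequences of $B\le-\gamma$.** The function $\beta$ is negative and increasing on $[0,\alpha)$, and nonnegative afterward. Among the agents below $\alpha$, its partial averages therefore increase and end at a value at most $-\gamma$. All later partial sums are at most the total, $NB$. Since $|\beta(s)|\le|s-\alpha|/(1-\alpha)$, the initial population satisfies, for every $m$,

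$$\sum_{j\le m}\beta(s_j)\le-\gamma m,\qquad \Sigma_m:=\sum_{j\le m}z_j^2\ge(1-\alpha)^2\gamma^2m.\tag{S8}$$

Also $-\gamma N\ge-K\alpha+N\min\{\beta(s_K),0\}$. For $N\ge2K/\gamma$ this gives

$$s_K\le\alpha-2d,\qquad d=(1-\alpha)\gamma/4.\tag{S9}$$

An agent on the unforgiving line contributes exactly $(1-\varepsilon)\beta(s_j)$ to $F(\alpha)$.

**Step 1: clusters.** Designate $n\ge1$ agents as *members* and the rest as *outsiders*. Suppose that the outsiders' terms in $F(\alpha)$ have negative sum. If all members occupy the point of the reciprocal edge with $r=R$, their gradient $G_q$ vanishes exactly when

$$\frac{n\varepsilon(R-\alpha)}{(1-R)^2(1+R)}+\sum_{\text{outsiders}}\frac{z_j(u_j+\varepsilon r_j)}{(1-Rr_j)^2}=0.\tag{S10}$$

After multiplication by $(1-\alpha R)^2$, the left side has positive derivative on $[\alpha,1)$, by (S3) and (S4). It is negative at $\alpha$ and tends to infinity at 1. So there is a unique root $R\in(\alpha,1)$, which depends smoothly on the outsiders.

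Each negative term in (S10) is at least $-2/(1-\alpha)^2$. Hence

$$1-R\ge\sqrt\varepsilon/C_N,\tag{S11}$$

and $R<L$ for small $\varepsilon$. We call this configuration the *cluster*. It is *pinned* if its members have $G_p>0$. By (S1), this means $J(R)>0$.

**Lemma S1.** *There is $\bar\eta(\alpha,\varepsilon,N)>0$ such that the following hold when the members' rates lie in $(0,\bar\eta]$.*

*(i) With the outsiders fixed, a pinned cluster attracts all configurations on the edge in a neighborhood that does not depend on the rates.*

*(ii) Fix the members' rates. Let the outsiders move by $O(\eta)$ per step, within a compact set on which the cluster is pinned. For small $\eta$, members that start on the edge close enough to the cluster stay on the edge. They satisfy $\max_i|r_i-R|=O((1-\ell)^t+\eta)$, with $\ell>0$ independent of $\eta$.*

*Proof.* Near the cluster $G_p>0$, so members stay on the edge and $\Delta r_i=-\eta_iF(r_i)$. At the cluster, $F'(R)>0$ by (S3), and $F$ has positive derivative in each member's $r_i$ by (S4). Work in a neighborhood where these derivatives stay within a factor 2 of their values at the cluster. There $F$ has a unique zero $\theta$, which decreases in each $r_i$.

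The mean value theorem gives

$$\Delta r_i=\ell_i(\theta-r_i),\qquad \Delta\theta=\sum_i\ell_i'(r_i-\theta).$$

Here $\ell_i\ge\eta_iF'(R)/2$ and $\ell_i'\ge0$. Both are at most $\eta_i$ times a constant depending only on $\alpha,\varepsilon,N$. Choose $\bar\eta$ so that $\ell_i\le1/2$ and $\sum_i\ell_i'\le1/2$.

We now argue as for consensus dynamics [9]. Each new value is a convex combination of $\theta$ and the $r_i$, with weight at least some $\ell>0$ on $\theta$. The convex hulls of these values are therefore nested, and their length shrinks by the factor $1-\ell$ at each step. The hull always contains $R$: if all $r_i>R$ then $\theta<R$, and if all $r_i<R$ then $\theta>R$. This proves (i).

In (ii), the neighborhoods and $\ell$ can be chosen uniformly by compactness. The outsiders' motion shifts $\theta$ by $O(\eta)$, and so adds $O(\eta)$ to the length at each step. ∎

**Step 2: releasing one agent at a time.** We prove the following by induction for $1\le n\le N-1$:

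> If the $n$ initially most reciprocal agents have sufficiently separated rates and the others have rate zero, then those $n$ agents converge to a pinned cluster.

Assume this for $n$, where $n=0$ means that there is no cluster yet. Put $m=N-n-1$. Give agent $m+1$, the *mover*, a small rate $\eta$, and keep agents $1,\dots,m$ *frozen*. By continuity, at some step independent of $\eta$ the members are on the edge and as close to the cluster as we wish. By then the mover has moved only $O(\eta)$.

The *reduced equation* for the mover is $(\dot p,\dot q)=(G_p,G_q)$, with the members placed at the cluster (S10) and with outward components deleted on the boundary. We use a standard fact. For a Lipschitz field on a rectangle, such an equation has a unique absolutely continuous solution [10]. The clipped Euler iterates converge to it uniformly on bounded time intervals, as follows from the Lipschitz continuity of the Skorokhod map [11] and Gronwall's inequality.

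Suppose that the cluster exists and is pinned along the reduced solution for a bounded time. It is then pinned on a compact neighborhood of that piece of the solution. There, by Lemma S1(ii), the mover's update differs from an Euler step by $\eta\,O((1-\ell)^t+\eta)$. These errors sum to $O(\eta)$ over $O(1/\eta)$ steps, and clipping is nonexpansive. By Gronwall's inequality, the mover follows the reduced solution as $\eta\to0$, and the members end within $O(\eta)$ of their current cluster.

For $m\ge1$, (S8) shows that the enlarged cluster of $n+1$ members exists. Call its position $e$ and its root $R'$. Steps 3 and 4 show that, for $n\ge1$, the old cluster exists for every position of the mover on the edge. On that edge,

$$\text{the mover's }G_q\text{ has the sign of }r-R'.\tag{S12}$$

For $n=0$ this follows from (S3) when $r\le\alpha$, and from (S10) when $r>\alpha$. For $n\ge1$, $G_q=F(r)$ has the sign of $r-R$. It is negative at $r=0$ and positive at $r=L$. It vanishes only when $r=R$, which by uniqueness in (S10) means $r=R'$.

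It now suffices to show that the reduced solution converges to $e$, that $G_p>0$ at $e$, and that the old cluster stays pinned. For small $\eta$ the discrete mover then lands on the edge near $e$, and Lemma S1(i) completes the induction step.

**Step 3: many frozen agents, $m\ge K$.** By (S8), the outsiders' contribution to $F(\alpha)$ is at most $-\gamma K/2+2/(1-\alpha)^2\le-1$, wherever the mover is. So for $n\ge1$ the cluster exists. The left side of (S10) is $C_N$-Lipschitz on $[\alpha,(1+\alpha)/2]$, and hence $R-\alpha\ge1/C_N$.

Apply (S2) at the cluster, where $G_q=0$ and $q\ge(1-R)/2$. Only the mover's term can be negative, so

$$(q^*+\alpha\varepsilon)G_p\ge\frac{1-R}{2}\,\Sigma_m+\frac{(R-\alpha)^2}{8(1-R)}-C.$$

The second term exceeds $C$ for $R$ near 1. The first does so for all other $R$ once $K$ is large. The cluster is therefore pinned.

For the mover, consider

$$V=(q^*+\alpha u)^2+(\varepsilon+\alpha q)^2.$$

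Its initial value satisfies $V_0\le(1-\alpha s_{m+1})^2\le1$. As $r\to-1$ and $\varepsilon\to0$, $V$ tends to $1+\alpha^2$. So $1+r\ge1/C$ on $\{V\le V_0\}$, and this bound also holds on the reciprocal edge.

Apply (S2) at the mover, on either set. The self-play term is at least $-Cq$, the members' terms are positive, and the frozen agents contribute at least $q\Sigma_m/8$. For large $K$,

$$(q^*+\alpha u)G_p-(\varepsilon+\alpha q)G_q\ge\varepsilon.\tag{S13}$$

The mover also has $G_p>0$ on the part of the unforgiving line where $V\le V_0$.

- For $n=0$, that part is $r\ge s_N$. The claim follows from $I(s_N)>0$, (S3) and (S4).
- For $n\ge1$, each member contributes at least $(R-\alpha)(1-R-\varepsilon)\ge\sqrt\varepsilon/C_N$ to $G_p$, by (S11). Each negative term is at least $-C\varepsilon$.

On the segment $r\ge R'$ of the reciprocal edge, (S12) and (S13) give $G_q\ge0$ and $G_p>0$. A solution that reaches this segment slides along it to $e$. Elsewhere $V$ decreases:

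- Without clipping, $\dot V\le-2\alpha\varepsilon$ by (S13).
- Clipping at $p=\varepsilon$ or $q=1-\varepsilon$ removes a positive term from $\dot V$.
- If $q$ is clipped at $\varepsilon$, then $p$ increases, and $V$ falls at a rate bounded below.
- If $u$ is clipped at $\varepsilon$ with $r<R'$, then $q$ decreases, at a rate bounded below outside any neighborhood of $e$.

Since $V\ge0$, the solution comes arbitrarily close to $e$. Near $e$ we have $G_p>0$, so it lands on the edge and converges to $e$ by (S12).

**Step 4: few frozen agents, $0\le m<K$.** Now $n\ge N-K$ is large, and by (S9) all outsiders start at $s\le\alpha-2d$. Let $\rho=(u^2+q^2)^{1/2}$ for the mover, and consider

$$\mathcal A=\{1-\alpha+d\le\rho\le6/5\}.$$

In $\mathcal A$ we have $-0.7\le r\le\alpha-d$. All outsiders then have $z<0$, so the cluster exists.

If $m\ge1$, the term of agent 1 in (S10) gives $(1-R)^2\le Cn\varepsilon$. If $m=0$, we follow the mover only while $u\ge W\varepsilon$, and its own term gives $(1-R)^2\le Cn/(W-1)$. Our choices of $W$ and $\varepsilon$ make $1-R\le1/n$ in both cases. Consequently

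$$J(x)\ge n(R-\alpha)-CK>0\qquad(0\le x\le L),\tag{S14}$$

so the cluster is pinned. By (1), the mover's gradient is

$$(G_q,G_p)=\frac{n(1-\alpha)}{(1-r)^2}\,(u,q)+O(1),$$

with an error bound depending only on $\alpha$ and $\gamma$. The main term is a rotation about $(p,q)=(1,0)$, as in the monomorphic dynamics of [2].

Thus $p+q$ increases at rate at least $n/C$, even when $q$ is clipped at $1-\varepsilon$. This phase therefore lasts a time $O(1/n)$. The radius $\rho$ changes at rate $O(1)$, except that clipping at $q=1-\varepsilon$ can lower it faster. At such points $\rho\ge1-\varepsilon$. Hence

$$1-\alpha+2d-\varepsilon-O(1/n)\le\rho\le1+O(1/n).$$

So the mover stays in $\mathcal A$ until it reaches $u=\varepsilon$ (if $m\ge1$) or $u=W\varepsilon$ (if $m=0$).

Let $m\ge1$. On the edge, the mover contributes $O(\varepsilon)$ to $F(\alpha)$, so the cluster exists by (S8). The mover arrives with $r<R'$. While $r\le R'$ we have $r\le R$, so by (S4) its term in (S10) is at most that of a member. Hence $(1-R)^2\le C(n+1)\varepsilon$, and (S14) persists. The cluster stays pinned, and the mover has $G_p=J(r)-G_q>0$. By (S12) it slides to $e$. This completes the induction of Step 2.

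**Step 5: the last agent, $m=0$.** We continue the reduced solution from $u=W\varepsilon$. Put

$$w=u/\varepsilon,\qquad h=\alpha-r,\qquad \lambda=n(R-\alpha)/h,\qquad D=1-Rr.$$

Equation (S10) becomes

$$\frac{\lambda D^2}{(1-R)^2(1+R)}=w+r,\qquad R=\alpha+\lambda h/n,\tag{S15}$$

which does not involve $\varepsilon$. As a function of $\lambda$, the left side increases from 0 to infinity with positive derivative. So $\lambda$ is smooth and positive on the rectangle $1\le w\le W$, $-1/2\le r\le\alpha$, with $R<1$ and $\partial_w\lambda>0$. The same smoothness holds for

$$\chi:=\frac{J(r)}h=\frac\lambda D-\frac1{1-r^2},$$

and $\partial_w\chi>0$ because $\partial_\lambda\chi=(1-\alpha r)/D^2$. Constants in this step may depend on $N$ and $W$, but not on $\varepsilon$. While $w\le W$ we have $r\ge-W\varepsilon>-1/2$.

Direct calculation from (1) and (S15) gives

$$J(R)=\frac{h\,[w(1-R)-(1-r)]}{D^2},\tag{S16}$$

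$$(1-R^2)J(R)=Dh\chi+\frac{h^3(1+\lambda/n)^2}{D(1-r^2)},\tag{S17}$$

and, for the mover,

$$(1-r)G_q=\varepsilon\,[wh\chi-\lambda J(R)],\qquad G_p=h\chi-G_q.\tag{S18}$$

Equation (S17) uses $D^2-(1-R^2)(1-r^2)=(R-r)^2$.

By (S16), $J(R)>0$ implies $w>1$. If $\chi\le1$, then $\lambda\le C$. For large $N$ this gives $R\le(1+\alpha)/2$, and then $w\le C$ by (S15). We take $W$ larger than this last constant.

Consider the cusp $\mathcal W=\{h>0,\ |\chi|\le ah^2\}$, where $a>0$ is small and independent of $\varepsilon$. In it, (S17) and (S18) give

$$J(R)\asymp h^3,\qquad -G_q\asymp\varepsilon h^3,\qquad G_p=O(h^3).$$

So the cluster is pinned, $1<w<W$, and the mover is not clipped. Moreover,

$$\dot\chi=-\frac{h\chi\,\partial_w\chi}{\varepsilon}+O(h^3),\qquad \frac{d}{dt}h^2=O(h^4).$$

For small $\varepsilon$ the field points inward along $\chi=\pm ah^2$. Since $\dot h=O(h^3)$, $h$ cannot vanish in finite time. Thus $\mathcal W$ is invariant.

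The solution enters $\mathcal W$. It starts this step with $h\ge d$ and $\chi>1$. While $\chi\ge ah^2$ and $h\ge d/2$, the cluster is pinned by (S17), and $G_p\ge ad^3/8-O(\varepsilon)$. Since $u$ can fall by at most $W\varepsilon$, this lasts a time $O(\varepsilon)$. In that time $h$ changes by only $O(\varepsilon)$, so the phase must end with $\chi=ah^2$.

In $\mathcal W$, $q$ decreases at a rate of order $\varepsilon h^3$, so $\int h^3\,dt<\infty$. Together with $\dot h=O(h^3)$, this gives $h\to0$. From $\chi=O(h^2)$ and (S15) we get $\lambda=1+O(h)$ and $w=1+O(h)$. The reduced solution therefore converges to GTFT.

**Step 6: entering the trapping region.** Use the coordinates of Sec. S4, decreasing $\bar\eta$ if necessary so that $\Lambda\le1$. Along the tail of the reduced solution, $\delta\asymp h$, the quantities $v$ and $\tau_j$ are $O(\delta)$, and $y=0$ and $Z=0$.

Since $J(R)\asymp\delta^3$, (S5) gives $M_1=O(\delta^3)$. Subtracting the two expansions in (S5) at $\tau=\tau_i$ then gives $J(R)=\delta^3H+O(\delta^4)$, up to a factor $1+O(\delta)$. So $H$ eventually stays in a compact subset of $(0,\infty)$.

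Choose $(H_-,H_+)$ to contain this set and $H^*$, and take the corresponding $\delta_0$. Fix a late time at which the reduced solution has $\delta<\delta_0/3$ and $|M_1|<\delta/2$.

By Step 2, as $\eta_1\to0$ the discrete population at the corresponding step tends to this state. Its members are on the edge, within $O(\eta_1)$ of their current cluster. Hence $|y|$ and $|Z|$ are $O(\eta_1)=o(\kappa)$. For small $\eta_1$, the population therefore lies in $\mathcal R$ with $\delta<\delta_0/2$.

Section S4 now gives convergence to GTFT with distance of order $t^{-1/2}$. It also gives persistence under small perturbations, because only finitely many continuous updates precede the entry into $\mathcal R$. ∎
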